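# Realizable moment closures for finite spiking networks with short-term plasticity: rare events and switching times

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-size noise makes neuronal populations with dynamic synapses switch between activity states. Mesoscopic models aim to describe such events with a few population averages, although their probabilities can be exponentially small in the number $N$ of neurons. We consider a fully connected population with Tsodyks–Markram synapses and bounded external input. The neurons are either Poisson units with a positive analytic transfer function, or integrate-and-fire units with exponential escape rate and no absolute refractory period.

At any fixed coupling strength, we prove that the empirical moments up to order $K$ determine the log-likelihood of every future population activity of bounded discounted size, up to an error $CNe^{-cK}$. In general this decay in $K$ is optimal up to the constants. Consequently, every moment closure of order at least $C\log N$ that is realizable by $N$ neurons reproduces the probabilities of activity patterns with vanishing *relative* error, over polynomially long times and down to any prescribed exponential scale. For constant input, a polylogarithmic order also reproduces the distribution of switching times between Up and Down states, and the ratio of the mean switching times tends to one. No assumption is made on the attractors of the network. The results bound the number of mesoscopic variables, not the cost of computing the closure.

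## 1 Introduction

A population model of a neural circuit is useful to the extent that it can stand in for the spiking network behind it. In a finite circuit, this includes the large collective events caused by spiking noise, such as population spikes and transitions between Up and Down states. These events are a severe test. Their rates typically decay exponentially with $N$, so an approximation that describes small fluctuations well can still miss them by an exponentially large factor (Bressloff 2010; Bressloff and Newby 2013).

Short-term plasticity (STP) is a standard mechanism for such events (Tsodyks et al 1998; Holcman and Tsodyks 2006). Building on the theory of Schwalger et al (2017) for static synapses, Schmutz et al (2018) proposed a mesoscopic model with STP. It tracks the first and second moments of the synaptic variables and, at each spike, draws the state of the active synapse from a Gaussian law with these moments. In simulations it reproduces population spikes and Up–Down switching for Poisson neurons. Its derivation does not extend to integrate-and-fire neurons, and the authors left that case open. Pietras et al (2022) obtained simpler diffusion and jump-diffusion models, and observed that the duration of Up states depends on the form of the noise.

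Rigorous work on related networks with STP has established and analysed the limit $N\to\infty$ (Galves et al 2020; Schmutz 2022; Cormier et al 2026). As Cormier et al note, the finite-size theories above are not rigorous. For Hawkes networks with static synapses, diffusion approximations have proven additive error bounds on finite time intervals (Ditlevsen and Löcherbach 2017; Chevallier et al 2021). Exit times have been shown to be asymptotically exponential in certain microscopic models (Löcherbach and Monmarché 2022). These results leave open whether a closed model with few variables can have the switching times of the network.

Here we show that the scheme of tracking moments and sampling at spikes achieves this, after two changes. The order must grow slowly with $N$, and the sampling law must be one that $N$ neurons could realize. In Sec. 2 we prove that low-order moments determine the likelihood of the future population activity, for Poisson neurons and for integrate-and-fire neurons without absolute refractoriness. We also give a lower bound on the number of variables. In Sec. 3 we define the closed equations and compare them with the network, first for rare events and then, for constant input, over exponentially long times. Limitations are discussed in Sec. 4, and all proofs are in the Appendix.

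## 2 Population activity of a finite network with dynamic synapses

### 2.1 Microscopic model

Let $s_j(t)$ be the spike train of neuron $j$, and let $A(t)=N^{-1}\sum_j s_j(t)$ be the population activity. The facilitation and depression variables and the synaptic current obey

$$
\dot u_j=\frac{U_0-u_j}{\tau_F}+U(1-u_j)s_j,\qquad
\dot x_j=\frac{1-x_j}{\tau_D}-u_jx_js_j,\qquad
\tau_s\dot I=-I+\frac JN\sum_j u_jx_js_j. \tag{1}
$$

Factors multiplying $s_j$ are left limits. We assume $0<U\le1$, $0\le U_0\le 1$, positive time constants and a bounded measurable drive $\mu(t)$. The coupling $J\in\mathbb R$ is arbitrary. We treat two neuron models.

**Poisson rate model.** All neurons have intensity $\lambda_j=\Phi(h)$, where $\tau_m\dot h=-h+\mu+I$. The function $\Phi$ is positive and real analytic, for instance a sigmoid.

**Integrate-and-fire model.** Neuron $j$ has intensity $\lambda_j=\lambda_0e^{V_j/\Delta_u}$ with $\lambda_0,\Delta_u>0$. Between its spikes, $\tau_m\dot V_j=-V_j+\mu+I$, and at each of them $V_j$ is reset to $V_r$. This is the GIF model of Schmutz et al (2018) with the absolute refractory period set to zero. The reset makes the spike trains non-Poissonian.

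Depression keeps the state bounded. With $\bar x=N^{-1}\sum_jx_j$, the variable $Y=I+J\bar x/\tau_s$ has no jumps and satisfies

$$
\tau_s\dot Y=-Y+J\bar x/\tau_s+J(1-\bar x)/\tau_D. \tag{2}
$$

Fix $Y_*\ge |J|/\min(\tau_s,\tau_D)$ and $V_*\ge\max(|V_r|,\ \sup|\mu|+Y_*+|J|/\tau_s)$. The bounds $|Y|\le Y_*$ and $|h|,|V_j|\le V_*$ are then preserved by every sequence of spikes, and we assume them initially. All intensities lie in a fixed interval $[\lambda_-,\lambda_+]\subset(0,\infty)$.

A *state* $X$ consists of the *shared variables* and a configuration $z=(z_1,\dots,z_N)\in Z^N$, where $Z\subset\mathbb R^d$ is a compact box:

| Model | Shared variables | $z_j$ | $Z$ | $d$ |
|---|---|---|---|---|
| Poisson | $Y,h$ | $(u_j,x_j)$ | $[0,1]^2$ | 2 |
| Integrate-and-fire | $Y$ | $(u_j,x_j,V_j)$ | $[0,1]^2\times[-V_*,V_*]$ | 3 |

Constants $C,c>0$ may change from line to line. They depend on the model, on $Y_*,V_*$ and on the numbers fixed at the start of each statement. They never depend on $N$, the order $K$, the time horizon $T$, the initial state or the closure.

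### 2.2 Moments as mesoscopic variables

The mesoscopic variables of order $K\ge1$ are the shared variables and the moments

$$
M_a(z)=\frac1N\sum_jz_j^a,\qquad a\in\mathbb N^d,\quad |a|\le K.
$$

Their number is $O(K^d)$. We write $X\sim_KX'$ if they agree for $X$ and $X'$.

Let $p_X(A)$ be the probability density of the spike times of $A$ on $[0,T]$, for the network started at $X$. We measure the size of $A$ by

$$
\|A\|=\int_0^Te^{-\kappa t}A(t)\,dt,\qquad \kappa=\frac1{2\max(\tau_F,\tau_D,\tau_s,\tau_m)}.
$$

**Theorem 1.** *Fix $B>0$. In both neuron models, if $X\sim_KX'$, then for every $T$ and every $A$ with $\|A\|\le B$,*

$$
\bigl|\log p_X(A)-\log p_{X'}(A)\bigr|\le CNe^{-cK}.
$$

The bound applies to each such activity, however unlikely, and does not grow with $T$. The excluded activities have total probability at most $e^{-(B-2\lambda_+/\kappa)N}$.

Two states with equal moments may assign very different values to individual neurons. The theorem holds because $A$ does not reveal which neuron produced which spike train, so that $p_X(A)$ is an average over permutations. Without interactions, such an average is a permanent, and the interpolation method of Barvinok (2017) applies. The main work in Appendix A is to include interactions of arbitrary strength.

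### 2.3 Number of variables required

A better choice of continuous variables cannot in general give the same property in fixed dimension.

**Theorem 2.** *Consider the Poisson model with $\Phi(h)=e^h$ and $J>0$. Let $D\ge1$ and let $\Psi:Z^N\to\mathbb R^D$ be continuous. There are states $X,X'$ with the same shared variables, with all $u_j=1$ and with $\Psi(z)=\Psi(z')$, and an activity $A$ with at most $CN$ spikes on an interval of length at most one, such that*

$$
\bigl|\log p_X(A)-\log p_{X'}(A)\bigr|\ge Ne^{-CD}-C.
$$

*The constant $C$ does not depend on $D$ or $\Psi$.*

Thus at least $c\log N$ variables are needed even to keep likelihood ratios bounded. Taking for $\Psi$ the first $K$ moments of $x$ shows that the exponential decay in Theorem 1 is optimal up to the constants.

## 3 Closed mesoscopic dynamics

### 3.1 Mesoscopic model of order $K$

A *realizable closure of order $K$* is a Borel map $\Gamma$ that assigns to each attainable moment vector $M$ a configuration $\Gamma(M)\in Z^N$ with those moments. It can always be chosen to use few distinct states.

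**Lemma 1.** *For all $N$ and $K$, there is a realizable closure whose configurations contain at most $(K+2)^d$ distinct points.*

The *mesoscopic model* replaces $z$ by $\Gamma(M(z))$ at time zero and after every spike, and otherwise follows Sec. 2.1. The law of its future after a spike depends only on the mesoscopic variables at that spike.

For Poisson neurons, let $M_{ab}$ be the moment of $u^ax^b$. The equations are

$$
\begin{aligned}
\dot M_{ab}&=a\,\frac{U_0M_{a-1,b}-M_{ab}}{\tau_F}+b\,\frac{M_{a,b-1}-M_{ab}}{\tau_D}
+\Bigl[\bigl(\hat u+U(1-\hat u)\bigr)^a(1-\hat u)^b-\hat u^a\Bigr]\hat x^b\,A,\\
\tau_s\dot I&=-I+J\hat u\hat x\,A,\qquad\tau_m\dot h=-h+\mu+I.
\end{aligned}\tag{3}
$$

The spikes of $A$ occur with intensity $N\Phi(h)$. At each spike, $(\hat u,\hat x)$ is drawn from the last configuration supplied by $\Gamma$, relaxed to the present time. For $K=2$, Eq. (3) has the form of the second-order equations of Schmutz et al (2018), with a realizable sampling law in place of their Gaussian one.

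For integrate-and-fire neurons, the moments also involve $V$, and their drift is again closed. The spike intensity is the sum of the $\lambda_j$ over the configuration, and the sampling is weighted by $\lambda_j$.

We write $\mathbb P,\mathbb E$ for the network and $\tilde{\mathbb P},\tilde{\mathbb E}$ for the mesoscopic model with the same initial state. The following results hold for both neuron models and for *every* realizable closure.

### 3.2 Rare events – Microscopic vs. mesoscopic probabilities

**Theorem 3.** *Fix $\gamma>0$. For every $T\ge1$ and every event $E$ determined by $A$ on $[0,T]$,*

$$
\tilde{\mathbb P}(E)\le e^{\delta}\bigl(\mathbb P(E)+Te^{-\gamma N}\bigr),\qquad
\mathbb P(E)\le e^{\delta}\bigl(\tilde{\mathbb P}(E)+Te^{-\gamma N}\bigr),
$$

*where $\delta=CN^2Te^{-cK}$. If the closure is instead applied only at integer times, the same holds with $\delta=CNTe^{-cK}$.*

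Fix $\gamma,p>0$ and apply the theorem with $\gamma+1$. For large $N$ and $K\ge C\log N$, it gives

$$
\left|\frac{\tilde{\mathbb P}(E)}{\mathbb P(E)}-1\right|\le N^{-p}
\qquad\text{whenever } T\le N^p\text{ and }\mathbb P(E)\ge e^{-\gamma N}.
$$

Hence $O(\log^dN)$ variables reproduce both the exponent and the prefactor of the probability of an event such as a rare population spike.

### 3.3 Up and Down states – Microscopic vs. mesoscopic switching times

The error in Theorem 3 grows linearly with $T$, whereas a switch may take an exponentially long time. We now show that errors do not accumulate in this way for statistics that can be collected with limited memory.

Fix a bin width and take it as the unit of time. Let $n_t$ be the number of spikes in $(t-1,t]$. An *observer* is a finite automaton whose state $q_t$ is a fixed function of $(q_{t-1},n_t)$. Some of its states are marked, and $\mathcal N_T$ is the number of times $t\in\{1,\dots,T\}$ at which $q_t$ is marked. Examples are the time spent in the Up state, the number of switches and the indicator that a switch has occurred.

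**Theorem 4.** *Let $\mu$ be constant and fix $\gamma,p>0$. Suppose that $N\ge C$ and $K\ge C(\log N)^{d+1}$. Then, for every observer with at most $N^p$ states and every integer $T\le e^{\gamma N}$,*

$$
\bigl|\tilde{\mathbb E}\mathcal N_T-\mathbb E\mathcal N_T\bigr|\le N^{-p}\,\mathbb E\mathcal N_T+e^{-\gamma N}.
$$

To define switches, choose thresholds $0\le a_-<a_+$ and an initial label. The label becomes Up when $n_t\ge a_+N$, becomes Down when $n_t\le a_-N$, and is otherwise unchanged. Let $\tau$ be the time of its $m$-th change.

**Corollary.** *Let $\mu$ be constant and fix $a_\pm$, $m\ge1$ and $p>0$. If $N\ge C$ and $K\ge C(\log N)^{d+1}$, then*

$$
\sup_{t\ge0}\bigl|\tilde{\mathbb P}(\tau\le t)-\mathbb P(\tau\le t)\bigr|\le N^{-p},
\qquad
\left|\frac{\tilde{\mathbb E}\tau}{\mathbb E\tau}-1\right|\le N^{-p}.
$$

Any asymptotic formula for the mean switching time of the network, prefactor included, therefore also holds for the mesoscopic model. The proof uses neither reversibility nor any information about the macroscopic attractors. It applies Theorem 1 at two different orders. The lower order shows that the network has at most $\exp(C\log^{d+1}N)$ substantially different states. A convexity argument bounds the amplification of errors in terms of this number, and the higher order makes the error small enough to absorb it.

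## 4 Discussion

We have shown that realizable closures of the mesoscopic moment equations converge exponentially in the order, in a sense strong enough for rare events. This covers integrate-and-fire neurons once joint moments of voltage and synaptic variables are retained. The choice among realizable closures does not affect the bounds.

Several ingredients come from other fields. The zero-free region of the permanent and its use in Lemma 2 are due to Barvinok (2017). That matching moments can force closeness in distribution is familiar for sums of indicators (Daskalakis and Papadimitriou 2015), and permutation mixtures of independent variables are studied by Han and Niles-Weed (2024). Lemma 1 adapts the proof of the degree principle of Görlach et al (2016) to a box. Reconstructing a microstate from coarse variables is the lifting step of Kevrekidis et al (2003). Appendix D is related in spirit to entrywise perturbation theory for finite Markov chains (O'Cinneide 1993) and to the weight bound of Braverman et al (2014).

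The theorems are asymptotic. The constant $c$ may be very small, and we claim no saving at $N=100$. We also give no efficient algorithm for $\Gamma$. The Gaussian closure is not realizable, so the results do not certify it. For Poisson neurons, a gap remains between the $\log N$ variables required by Theorem 2 and the $\log^2N$ used in Theorem 1. We do not know whether the higher order in Theorem 4 is necessary. Finally, the proofs use full connectivity, deterministic release and analytic dependence on the initial state. The last property fails for an absolute refractory period, which remains to be treated.

## A Dependence of the likelihood on the moments

For $H:Z^N\to\mathbb C$, put

$$
\mathcal Z(H;z)=\frac1{N!}\sum_{\sigma}e^{H(z_{\sigma(1)},\dots,z_{\sigma(N)})}.
$$

A function on $Z$ is *$B$-regular* if it is real on $Z$ and extends holomorphically, with modulus at most $B$, to the complex $1/B$-neighbourhood of $Z$. In Secs. A.1 and A.2, the configurations $z,z'$ have the same moments up to order $K$, and constants depend only on $B$ and $Z$.

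We use two published facts.

* A polynomial of degree at most $K$ that is symmetric in $z_1,\dots,z_N\in\mathbb R^d$ is a polynomial in the $M_a$ with $|a|\le K$ (Görlach et al 2016, Theorem 6).
* Let $0\le\eta<1$. A complex square matrix has nonzero permanent if all its entries $b$ satisfy $|1-\operatorname{Re}b|\le\eta$ and $|\operatorname{Im}b|\le(1-\eta)\sin(\pi/4-\arctan\eta)$ (Barvinok 2017, Theorem 1.2).

### A.1 Without interactions

**Lemma 2.** *For every $B$ there is $\delta_0>0$ with the following property. Let $H(w)=\sum_j(\theta_j+\zeta_j)(w_j)$, where the $\theta_j$ are $B$-regular and the $\zeta_j$ are holomorphic on the same neighbourhood, with $|\zeta_j|\le\delta_0$. Then $\mathcal Z(H;z)\ne0$, and*

$$
|\log\mathcal Z(H;z)|\le CN,\qquad|\log\mathcal Z(H;z)-\log\mathcal Z(H;z')|\le CNe^{-cK}.
$$

*The logarithm is holomorphic in the values of the $\zeta_j$, and real when these are real.*

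*Proof.* Consider the convex set of $N\times N$ matrices $a$ with $|\operatorname{Re}a_{ji}|<B+2$ and $|\operatorname{Im}a_{ji}|<4\delta_0$. For small $\delta_0$, Barvinok's theorem applies to $(e^{a_{ji}-B-2})$. So $F(a)=\log(\operatorname{per}(e^{a_{ji}})/N!)$ has a holomorphic branch on this set that is real at real matrices. We have $\operatorname{Re}F\le(B+2)N$ everywhere, and $|F|\le (B+2)N$ at real matrices.

Suppose $a$ is entrywise within $2\delta_0$ of a real matrix $a^0$ with entries in $[-B,B]$. The Borel–Carathéodory inequality for $s\mapsto F(a^0+s(a-a^0))$ on $|s|<2$ gives $|F(a)|\le CN$.

Fix $z_0\in Z$ and set $z_i(s)=z_0+s(z_i-z_0)$. By Cauchy's estimate, the matrix $(\theta_j+\zeta_j)(z_i(s))$ is of this kind for all $s$ in a fixed convex complex neighbourhood $\mathcal U$ of $[0,1]$. Hence

$$
s\mapsto\log\mathcal Z(H;z(s))-\log\mathcal Z(H;z'(s))
$$

is holomorphic and bounded by $CN$ on $\mathcal U$. The homogeneous Taylor components of $\log\mathcal Z(H;\cdot)$ at $(z_0,\dots,z_0)$ are symmetric polynomials, so this difference vanishes to order $K+1$ at $s=0$. Map $\mathcal U$ conformally onto the unit disc, sending $0$ to $0$. The Schwarz lemma gives the bound at $s=1$. ∎

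### A.2 Interactions of arbitrary strength

A *$B$-average* is a function $N^{-1}\sum_jg_j(w_j)$ with $B$-regular $g_j$, which may depend on $j$. We call $H$ *$B$-admissible* if

$$
H(w)=\text{const}+N\int\varphi_\alpha(G_\alpha(w))\,\nu(d\alpha), \tag{4}
$$

where:

* $\nu$ is a positive measure of mass at most $B$;
* each $G_\alpha$ is a pair of $B$-averages, whose range has convex hull $\mathcal C_\alpha\subset\mathbb R^2$;
* on the complex $1/B$-neighbourhood of $\mathcal C_\alpha$, the function $\varphi_\alpha$ is holomorphic, bounded by $B$ and real at real points.

**Proposition.** *If $H$ is $B$-admissible, then $|\log\mathcal Z(H;z)-\log\mathcal Z(H;z')|\le CNe^{-cK}$.*

*Proof.* If $K\ge N$, the polynomials $\prod_j(s-t\cdot z_j)$ and $\prod_j(s-t\cdot z_j')$ coincide, so $z'$ is a permutation of $z$. Assume therefore that $K<N$. Only finitely many values of $H$ matter, so by Carathéodory's theorem we may take $\nu$ finitely supported, with weights $\nu_\alpha>0$. We drop the constant in (4).

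Put $\langle y,y'\rangle=\sum_\alpha\nu_\alpha\,y_\alpha\cdot y'_\alpha$ and $\mathcal C=\prod_\alpha\mathcal C_\alpha$, and write $G=(G_\alpha)_\alpha=N^{-1}\sum_jg_j(w_j)$.

*Step 1: reduction to a concave interaction.* Let $\beta=\beta(B)$ bound the Hessians of the $\varphi_\alpha$ on $\mathcal C_\alpha$ in operator norm. Then

$$
f(y)=\sum_\alpha\nu_\alpha\varphi_\alpha(y_\alpha)-\frac\beta2\langle y,y\rangle
$$

is concave on $\mathcal C$. With $\xi$ a standard Gaussian vector for this inner product, the Hubbard–Stratonovich identity reads

$$
e^{H}=\mathbb E_\xi e^{H_\xi},\qquad H_\xi(w)=Nf(G(w))+\sum_jb_j(w_j),\qquad b_j=\sqrt{\beta/N}\,\langle\xi,g_j\rangle .
$$

Call $\xi$ *good* if all $b_j$ are $B'$-regular, for a large constant $B'\ge2B$. We claim that, for every $w\in Z^N$, the other $\xi$ contribute at most a fraction $e^{-N}$ of $e^{H(w)}$.

Under the Gaussian law reweighted by $e^{H_\xi(w)}$, we have $\xi=\sqrt{\beta N}G(w)+\xi_0$ with $\xi_0$ standard. The shift contributes a bounded function to $b_j$. Let $Q_j$ be the supremum of $|\langle\xi_0,g_j\rangle|^2$ on the $1/(2B)$-neighbourhood of $Z$. By the mean value inequality, $Q_j$ is at most $C$ times the mean of the same function over the $1/B$-neighbourhood. Jensen's inequality then gives $\mathbb Ee^{cQ_j}\le2$. Thus $\max_jQ_j\le CN$ with probability at least $1-e^{-N}$, which proves the claim.

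By symmetry between $z$ and $z'$, it now suffices to prove, for each good $\xi$, that

$$
\log\mathcal Z(H_\xi;z')-\log\mathcal Z(H_\xi;z)\le CNe^{-cK}. \tag{5}
$$

*Step 2: linearization.* For $y\in\mathcal C$, the functions $\theta_j=b_j+\langle\nabla f(y),g_j\rangle$ are $C$-regular. Let $\mathsf E$ be the expectation over rearrangements $w$ of $z$, with weights proportional to $\exp\sum_j\theta_j(w_j)$. The map $y\mapsto\mathsf EG$ is continuous from $\mathcal C$ to itself. By Brouwer's theorem we can fix $y$ so that $\mathsf EG=y$. Let $\mathsf E'$ be the corresponding expectation for $z'$, with the same $\theta_j$.

Put $v=G-y$. Then

$$
H_\xi=\text{const}+\sum_j\theta_j(w_j)-W,\qquad W=N\sum_\alpha\nu_\alpha\psi_\alpha(v_\alpha),
$$

where

$$
\psi_\alpha(v_\alpha)=\tfrac\beta2|v_\alpha|^2-\varphi_\alpha(y_\alpha+v_\alpha)+\varphi_\alpha(y_\alpha)+\nabla\varphi_\alpha(y_\alpha)\cdot v_\alpha\ \in\ [0,\beta|v_\alpha|^2].
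$$

Let $\varepsilon=CNe^{-cK}$ be the error in Lemma 2. The left side of (5) is at most

$$
\varepsilon+\log\mathsf E'e^{-W}-\log\mathsf Ee^{-W}. \tag{6}
$$

*Step 3: mixed moments.* Take any $k\le N$ scalar components $v_1,\dots,v_k$ of $v$, with repetitions allowed. Set $\Lambda(t)=\log\mathsf E\exp(N\sum_it_iv_i)$, and define $\Lambda'$ using $\mathsf E'$. On a complex ball $|t|_1\le\delta_1$ of fixed radius, Lemma 2 gives $|\Lambda|\le CN$ and $|\Lambda-\Lambda'|\le2\varepsilon$. Since $\Lambda$ and its gradient vanish at zero, the Schwarz lemma gives $|\Lambda(t)|\le CN|t|_1^2$.

Apply Cauchy's estimate to $e^\Lambda$ and $e^\Lambda-e^{\Lambda'}$ on the polydisc of radius $\delta_1/\sqrt{kN}$. With $a_k=(C_1k/N)^{k/2}$, we obtain

$$
|\mathsf E\,v_1\cdots v_k|\le a_k,\qquad\text{and, if }\varepsilon\le1,\qquad|(\mathsf E-\mathsf E')\,v_1\cdots v_k|\le\varepsilon a_k. \tag{7}
$$

In particular $\mathsf EW\le C$, so $\mathsf Ee^{-W}\ge c$. If $\varepsilon>1$, this and $W\ge0$ bound (6) by $C\varepsilon$, proving (5).

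Assume from now on that $\varepsilon\le1$. After enlarging $C_1$, the $k$-th absolute moment of any component of $v$ is at most $a_k$ under both laws, for every $k$. This follows from (7) for even $k\le N$, from boundedness for $k>N$, and from the Cauchy–Schwarz inequality for odd $k$. Minkowski's inequality yields

$$
\mathsf EW^n,\ \mathsf E'W^n\le(Cn)^n\qquad(n\ge1). \tag{8}
$$

*Step 4: comparison of the moments of $W$.* Regard $\prod_{i=1}^n\psi_{\alpha_i}(v_{\alpha_i})$ as a function of $2n$ variables, whose maximal modulus we denote by $\rho$. Its Taylor series starts in degree $2n$. For a large constant $C_2$, the coefficients of degree $k$ have absolute sum at most $C_2^k$, and the product itself is at most $(C_2\rho)^{2n}$.

For $m\ge2n$, the Taylor polynomial of degree less than $m$ therefore has error at most $2(2C_2\rho)^m$. If $2C_2\rho\le1$, this follows by summing the tail. Otherwise both the product and the polynomial are bounded by $(2C_2\rho)^m$.

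Write $\bar a_k=(2C_2)^ka_k=(C_3k/N)^{k/2}$ and take $m=\lfloor N/(4eC_3)\rfloor$. Then $\bar a_{k+1}\le\bar a_k/2$ for $1\le k<m$. For $1\le n\le m/4$, (7) gives

$$
|(\mathsf E-\mathsf E')W^n|\le(BN)^n\Bigl(\varepsilon\sum_{k=2n}^{m-1}\bar a_k+8n\bar a_m\Bigr)\le(Cn)^n(\varepsilon+2^{-m/2}). \tag{9}
$$

*Step 5: analytic continuation.* Let $\chi(s)=(\mathsf E-\mathsf E')e^{-sW}$. Use (9) for the Taylor coefficients with $n\le m/4$ and (8) for the others. This gives $|\chi(s)|\le C(\varepsilon+e^{-cN})$ on a disc $|s|\le s_0$ of fixed radius. Since $W\ge0$, we also have $|\chi|\le2$ for $\operatorname{Re}s\ge0$. The two-constants theorem in this half-plane yields

$$
|\chi(1)|\le C(\varepsilon+e^{-cN})^{(2/\pi)\arctan s_0}\le CNe^{-c'K}.
$$

Together with $\mathsf Ee^{-W}\ge c$, this bounds (6) and proves (5). ∎

### A.3 Proof of Theorem 1

A *raster* $S=(S_1,\dots,S_N)$ lists the spike times of each neuron. Its log-likelihood is

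$$
\ell(X;S)=\sum_j\Bigl[\sum_{t\in S_j}\log\lambda_j(t^-)-\int_0^T\lambda_j(t)\,dt\Bigr].
$$

The *shuffled raster* is obtained by a uniform random permutation of the labels. Its density at $S$ is $\mathcal Z(\ell;z)$, where $\ell$ is regarded as a function of the initial configuration, with $S$ and the shared variables fixed. Summing this density over all labellings of the spikes of $A$ gives $p_X(A)$. It thus suffices to show that $\ell$ is $C$-admissible when $\|A\|\le B$.

*Fading memory.* For a fixed spike train, $x_j(t)$ is a polynomial in $(u_j(0),x_j(0))$. Compare a solution $(u,x)$ in $[0,1]^2$ with a possibly complex solution $(u+\delta u,x+\delta x)$ at initial distance $\rho$. Between spikes, both differences decay at rate at least $2\kappa$. At a spike,

$$
\delta u\mapsto(1-U)\delta u,\qquad\delta x\mapsto(1-u-\delta u)\delta x-x\,\delta u.
$$

Just before the $k$-th spike, $e^{\kappa t}|\delta u|\le\rho_k:=(1-U)^{k-1}\rho$. That spike multiplies $e^{\kappa t}|\delta x|$ by at most $1+\rho_k$ and adds at most $\rho_k$. Hence

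$$
|\delta x(t)|\le e^{\rho/U}(1+1/U)\rho\,e^{-\kappa t}. \tag{10}
$$

By (2), the remaining variables are obtained from $\bar x$ through linear filters with decay rates at least $2\kappa$, and through resets. Two states driven by the same raster therefore satisfy, in the maximum norm,

$$
|X(t)-X'(t)|\le Ce^{-\kappa t}|X-X'|,\qquad|\ell(X;S)-\ell(X';S)|\le CN(1+\|A\|)|X-X'|. \tag{11}
$$

Call a function of the initial configuration $w$ *fading* if it has the form $Q_t(w)=Q_t(w^0)+e^{-\kappa t}G_t(w)$, where $w^0$ is a fixed configuration and $G_t$ is a $C$-average. By (10), $\bar x(t)$ is fading. So are $I(t)$, $h(t)$ and, uniformly in $s\le t$,

$$
h_{s,t}=\frac1{\tau_m}\int_s^te^{-(t-r)/\tau_m}(\mu+I)(r)\,dr.
$$

Let $Q_t$ be one fading quantity or a pair of them, with values in a fixed compact box, and let $\phi$ be real analytic near that box. Then

$$
\phi(Q_t(w))=\phi(Q_t(w^0))+e^{-\kappa t}\varphi_t(G_t(w)),\qquad
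\varphi_t(y)=e^{\kappa t}\bigl[\phi(Q_t(w^0)+e^{-\kappa t}y)-\phi(Q_t(w^0))\bigr].
$$

The $\varphi_t$ satisfy the bounds required in (4), uniformly in $t$. We absorb the factor $e^{-\kappa t}$ into $\nu$. A sum of such terms over all spikes then contributes mass $\|A\|$ to $\nu$, and $N$ time integrals of such terms contribute mass at most $1/\kappa$.

*Poisson model.* Here $\ell=\sum_{\text{spikes}}\log\Phi(h(t))-N\int\Phi(h(t))\,dt$, which is admissible by the preceding paragraph.

*Integrate-and-fire model.* Up to the first spike $t_j$ of neuron $j$, we have $V_j(t)=V_j(0)e^{-t/\tau_m}+h_{0,t}$. (Set $t_j=\infty$ if there is no spike.) Afterwards, $V_j(t)=V_re^{-(t-s)/\tau_m}+h_{s,t}$, where $s$ is its last spike time.

The spike terms of $\ell$ consist of affine functions of the $h_{s,t}$ and of $\sum_jV_j(0)e^{-t_j/\tau_m}/\Delta_u$, which is $N$ times an average. After $t_j$, the integrand $\lambda_j$ is an analytic function of $h_{s,t}$, with uniform bounds. The remaining part of $\ell$ is

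$$
-N\lambda_0\int_0^Te^{h_{0,t}/\Delta_u}\,\Bigl[\frac1N\sum_{j:\,t_j>t}\exp\bigl(V_j(0)e^{-t/\tau_m}/\Delta_u\bigr)\Bigr]dt.
$$

The bracket is fading, so the integrand is an analytic function of a pair of fading quantities. Thus $\ell$ is admissible, and the Proposition proves Theorem 1, for the shuffled raster as well as for $A$. ∎

## B Proof of the lower bound

*Choice of two states.* Set $h=Y=0$, $u_j=1$ and $x_j=(1+\zeta_j)/2$. Let $\mathsf T_n$ be the Chebyshev polynomial of degree $n=C_0D$, where $C_0$ is a large multiple of 4. We may assume $N\ge n$, since Theorem 2 is otherwise trivial for large $C$.

Let $g$ be an even real polynomial of degree at most $2D$ whose coefficients have absolute sum $1/2$. By sign alternation, $\mathsf T_n+g$ has $n$ simple roots in $(-1,1)$, symmetric about zero. Take as the $\zeta_j$ these roots in increasing order, each repeated $\lfloor N/n\rfloor$ times, followed by zeros. This defines a continuous map from a $D$-dimensional sphere to $Z^N$, with $\bar x=1/2$ throughout. By the Borsuk–Ulam theorem, some pair $\pm g$ gives configurations $z^\pm$ with $\Psi(z^+)=\Psi(z^-)$.

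*Likelihood of a burst.* Consider $k$ spikes at times tending to zero, followed by silence until $T\le1$. In this limit, the first spike of neuron $j$ releases $x_j$ and its later spikes release nothing. If $\mathcal I$ is the set of neurons that fire, the likelihood of the raster tends to $e^{-NF_T(y_{\mathcal I})}$, where

$$
y_{\mathcal I}=\frac1N\sum_{j\in\mathcal I}x_j,\qquad F_T(y)=\int_0^Te^{h^0(t)+b(t)y}\,dt.
$$

The functions $h^0$ and $b$ are the same for $z^\pm$, and $b(t)>0$ for $t>0$. Let $p_k^\pm$ be the limiting density of $A$, and put $\theta_0=\min(1,F_1'(0))$. For $\theta\in[\theta_0/2,\theta_0]$, define $\varrho\in(0,1)$ by $e^\varrho-1=e^{\theta/2}$. Summing over labellings gives

$$
\Sigma^\pm:=\sum_{k\ge0}\frac{\varrho^k}{k!}p_k^\pm=\sum_{\mathcal I}e^{\theta|\mathcal I|/2-NF_T(y_{\mathcal I})}.
$$

We have $p_k^\pm\le N^k$ and $p_0^\pm\ge e^{-NF_1(0)}$, so the terms with $k>CN$ contribute at most half of each sum. It therefore suffices to find $\theta$ and $T$ with $|\log(\Sigma^+/\Sigma^-)|\ge Ne^{-CD}-C$.

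*Reduction to a product.* Include each $j$ in $\mathcal I$ independently, with odds $e^{-\theta\zeta_j/2}$. Since $\sum_j\zeta_j=0$, the normalizing constants are $\Pi^\pm=2^N\prod_j\cosh(\theta\zeta_j^\pm/4)$. For given $\theta$, label the signs so that $\Pi^+\ge\Pi^-$, and let $y^*$ be the mean of $y_{\mathcal I}$ for $z^+$. By continuity there is $T\in(0,1]$ with $F_T'(y^*)=\theta$.

Up to a common factor, $\Sigma^\pm=\Pi^\pm\,\mathsf E^\pm e^{-W}$, where by convexity

$$
0\le W=N\bigl[F_T(y_{\mathcal I})-F_T(y^*)-\theta(y_{\mathcal I}-y^*)\bigr]\le CN(y_{\mathcal I}-y^*)^2.
$$

Independence gives $\mathsf E^+W\le C$, so $\log(\Sigma^+/\Sigma^-)\ge\log(\Pi^+/\Pi^-)-C$.

*Size of the product.* Put $t_k=2\pi(2k+1)/\theta$, so that $\cosh(\theta\zeta/4)=\prod_{k\ge0}(1+\zeta^2/t_k^2)$. Multiplying over the roots gives

$$
\log\frac{\Pi^+}{\Pi^-}=4\lfloor N/n\rfloor\Bigl|\sum_{k\ge0}\operatorname{artanh}r_k\Bigr|,\qquad r_k=\frac{g(it_k)}{\mathsf T_n(it_k)}.
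$$

Here $\mathsf T_n(it_k)=(\rho_k^n+\rho_k^{-n})/2$ with $\rho_k=t_k+\sqrt{1+t_k^2}$, and all $|r_k|\le1/2$.

By the Bernstein–Walsh inequality, the coefficients of $g$ are at most $C^D$ times its maximum modulus on any fixed segment. We can therefore choose $\theta\in[\theta_0/2,\theta_0]$ with $|r_0|\ge C^{-D}\rho_0^{-n}$, where $C$ does not depend on $C_0$. For $k\ge1$ we have $\rho_k\ge\sqrt{2k+1}\,\rho_0$, so

$$
|r_k|\le t_0^{2D}(2k+1)^{2D-n/2}\rho_0^{-n}.
$$

For large $C_0$, this gives $\sum_{k\ge1}|r_k|\le|r_0|/4$. Since $|r|\le|\operatorname{artanh}r|\le2|r|$ for $|r|\le1/2$, we obtain $\log(\Pi^+/\Pi^-)\ge\lfloor N/n\rfloor e^{-CD}$. Theorem 2 follows. ∎

## C Construction and accuracy of the closure

### C.1 Proof of Lemma 1

Fix an attainable moment vector $M$. For $b>0$, minimize

$$
\sum_{j,i}z_{j,i}^{K+1}+b\sum_{|a|\le K}(M_a(z)-M_a)^2
$$

over $Z^N$. At a minimizer, each $z_j$ lies in the relative interior of a face of $Z$, say of dimension $r$. Its free coordinates satisfy $r$ equations $z_{j,i}^K=q_i(z_j)$, where the polynomials $q_i$ have degree less than $K$ and do not depend on $j$.

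Modulo these equations, every polynomial in the free coordinates reduces to one with all exponents below $K$. There are thus at most $K^r$ solutions. Summing over faces gives at most $\sum_r\binom dr2^{d-r}K^r=(K+2)^d$ distinct points.

A limit point as $b\to\infty$ has moments $M$ and obeys the same bound. The configurations obeying this bound form a compact set, and choosing the lexicographically smallest one with moments $M$ defines a Borel map. ∎

### C.2 Proof of Theorem 3

Call two laws *$(\delta,\eta)$-close* if $P(E)\le e^\delta(P'(E)+\eta)$ and $P'(E)\le e^\delta(P(E)+\eta)$ for all events $E$. Closeness is preserved by mixtures, and both parameters add along a chain of comparisons. If $\delta\le1$, then $|P'(E)-P(E)|\le2\delta P(E)+3\eta$. Integrating over level sets gives, for bounded $F$ and any constant $a$,

$$
|\mathbb E_{P'}F-\mathbb E_PF|\le2\delta\,\mathbb E_P|F-a|+6\eta\sup|F-a|. \tag{12}
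$$

For Appendix D we also need *forked rasters*. These are obtained by running the network up to a given time and then making two conditionally independent continuations. They are shuffled by one common permutation.

**Lemma 3.** *Fix $\gamma>0$. The laws of the shuffled rasters, forked or not, from any two states $X,X'$ are $(CN|X-X'|,e^{-\gamma N})$-close. If $X\sim_KX'$, they are $(CNe^{-cK},e^{-\gamma N})$-close.*

*Proof.* The total intensity is at most $N\lambda_+$, so $\mathbb Ee^{N\|A\|}\le e^{2N\lambda_+/\kappa}$. For large $B$, the bound $\|A\|\le B$ therefore holds along both branches with probability at least $1-e^{-\gamma N}$.

The log-likelihood of a forked raster is the sum of those of its two complete paths, minus that of their common part. It is thus admissible on this event. Apply (11) and the Proposition. ∎

**Lemma 4.** *Fix $\gamma>0$ and let $T\ge1$. Observe $A$ on $[0,T]$, together with the shuffled rasters of up to two conditionally independent microscopic continuations from time $T$. The laws of this observation under microscopic and under mesoscopic dynamics on $[0,T]$ are $(CN^2Te^{-cK},Te^{-\gamma N})$-close. The replacement at time zero may be included or omitted.*

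*Proof.* Let $P^{(k)}$ be the law when only the first $k$ replacements in $[0,T]$ are made. Condition on the history up to the time of the next replacement, if there is one. The rest of the observation can be read from a shuffled, possibly forked, microscopic raster starting at that time. By the strong Markov property and Lemma 3, $P^{(k)}$ and $P^{(k+1)}$ are $(CNe^{-cK},e^{-\gamma'N})$-close, for any fixed $\gamma'$.

Take $m=\lceil(2\lambda_+T+\gamma')N\rceil$. The probability of $m$ or more spikes in $[0,T]$ is at most $e^{-\gamma'N}$. Hence $P^{(m)}$ is $(0,e^{-\gamma'N})$-close to the mesoscopic law. Add the errors, and choose $\gamma'$ so large that $(m+1)e^{-\gamma'N}\le Te^{-\gamma N}$ for all $N,T\ge1$. ∎

Lemma 4 contains the first assertion of Theorem 3. For the second, repeat its proof with at most $T+1$ replacements. ∎

## D Exponentially long times

### D.1 Proof of Theorem 4

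Put

$$
\eta=e^{-(3\gamma+1)N},\qquad L=\lceil(3\gamma+1)N/\kappa\rceil,\qquad\epsilon=e^{-(2\gamma+1/2)N}.
$$

We use Lemmas 3 and 4 with $3\gamma+1$ in place of $\gamma$. Any quantity bounded by $T\eta\,e^{o(N)}$ is $O(\epsilon)$.

Divide time into blocks of length $L$. Let $\omega_k=(X(kL),q_{kL})$, and let $r_k$ be the contribution of the block $(kL,(k+1)L]$ to $\mathcal N_T$. Write $P$ and $\tilde P$ for the microscopic and mesoscopic transition operators over a block. In the first block, $\tilde P$ includes the initial replacement. Using microscopic expectations, define

$$
f_k(\omega)=\mathbb E\Bigl[\sum_{i\ge k}r_i\Bigm|\omega_k=\omega\Bigr],\qquad R_k=r_k+f_{k+1}(\omega_{k+1}),
$$

$$
e_k(\omega)=\mathbb E\bigl[r_k+|R_k-f_k(\omega)|\bigm|\omega_k=\omega\bigr].
$$

The microscopic conditional mean of $R_k$ is $f_k(\omega_k)$. Since $\mu$ is constant, $0\le f_{k+1}\le f_k\le T$ pointwise. These functions vanish once $kL\ge T$.

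*Step 1: the raster determines $f_k$.* By Lemma 3 and (12),

$$
|f_k(X,q)-f_k(X',q)|\le CT(N|X-X'|+\eta).
$$

By (11), the state after a microscopic block is within $C\eta$ of the state produced by the same raster from a fixed initial state with all $z_j$ equal. Permuting the raster permutes the latter state, and $f_k$ is invariant under permutations.

Thus, up to $CTN\eta$, the value of $f_k$ at the end of a microscopic block is a function of the shuffled raster of that block and of the observer's state at its start. This allows us to apply (12) to all the variables below, at a cost $O(\epsilon)$.

*Step 2: a finite set of reference states.* Apply Lemma 1 with order $\lceil C\log N\rceil$, and round all coordinates to a grid of mesh $c/N$. Up to relabelling, at most $\exp(C\log^{d+1}N)$ states can result. By Lemma 3, the shuffled raster laws before and after this operation are $(1/16,2\eta)$-close.

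Let $\mathcal W$ be the product of this set of states with the observer's state space, and put $n=|\mathcal W|+1\le\exp(C\log^{d+1}N)$. By (12), for each $\omega$ there is $\omega^\circ\in\mathcal W$ with

$$
|f_k(\omega)-f_k(\omega^\circ)|\le\tfrac18\,\mathbb E\bigl[|R_k-f_k(\omega)|\bigm|\omega_k=\omega\bigr]+O(\epsilon). \tag{13}
$$

*Step 3: a Lyapunov function.* Define

$$
w_k(\omega)=f_k(\omega)+\sum_{\omega^\circ\in\mathcal W}\min\bigl(f_k(\omega),f_k(\omega^\circ)\bigr).
$$

This is an $n$-Lipschitz function of $f_k(\omega)$, and $0\le w_k\le nf_k$. Condition on $\omega_k=\omega$. The first term contributes $\mathbb Er_k$ to $w_k-Pw_{k+1}$.

For a term of the sum, put $a=f_k(\omega^\circ)$. Since $f_{k+1}(\omega^\circ)\le a$ and $f_{k+1}(\omega_{k+1})\le R_k$, its contribution is at least

$$
\min(f_k(\omega),a)-\mathbb E\min(R_k,a)=\tfrac12\bigl(\mathbb E|R_k-a|-|f_k(\omega)-a|\bigr)\ge0.
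$$

For the reference state in (13), this is at least $\frac38\mathbb E|R_k-f_k(\omega)|-O(\epsilon)$. Therefore

$$
w_k-Pw_{k+1}\ge\tfrac38e_k-O(\epsilon). \tag{14}
$$

*Step 4: one mesoscopic block.* Let $\delta=CN^2Le^{-cK}$ be the error in Lemma 4 for one block. The hypothesis on $K$ lets us assume $56\,\delta n\le N^{-p}$.

Put $b_k=e_k+Pe_{k+1}$. Over two microscopic blocks from $\omega_k=\omega$, both $r_k+R_{k+1}$ and $f_{k+2}(\omega_{k+2})$ have mean distance at most $b_k(\omega)$ from $f_k(\omega)$. Now make the first block mesoscopic. Lemma 4 and (12), applied to $r_k+R_{k+1}$ and to $w_{k+2}(\omega_{k+2})$, give

$$
\bigl|\tilde{\mathbb E}[R_k\mid\omega_k=\omega]-f_k(\omega)\bigr|\le2\delta b_k(\omega)+O(\epsilon), \tag{15}
$$

$$
\tilde PPw_{k+2}\le PPw_{k+2}+2\delta nb_k+O(\epsilon). \tag{16}
$$

We also need to compare $\tilde Pe_{k+1}$ with $Pe_{k+1}$. Take two independent microscopic continuations from $\omega_{k+1}$, and let $e^*_{k+1}(\omega_{k+1})$ be the conditional mean of

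$$
r^{(1)}_{k+1}+\bigl|R^{(1)}_{k+1}-R^{(2)}_{k+1}\bigr|.
$$

Jensen's inequality and the triangle inequality give $e_{k+1}\le e^*_{k+1}\le2e_{k+1}$. The case of two continuations in Lemma 4 gives $\tilde Pe^*_{k+1}\le(1+2\delta)Pe^*_{k+1}+O(\epsilon)$. Hence

$$
\tilde Pe_{k+1}\le3Pe_{k+1}+O(\epsilon). \tag{17}
$$

*Step 5: summation.* Put

$$
\Sigma=\sum_{k\ge0}\tilde{\mathbb E}\,b_k(\omega_k),\qquad\Sigma'=\sum_{k\ge0}\tilde{\mathbb E}\,(Pe_{k+1})(\omega_k),\qquad f=f_0(\omega_0)=\mathbb E\mathcal N_T.
$$

Each sum has at most $T$ nonzero terms. Since $e_0(\omega_0)\le3f$, (17) gives

$$
\Sigma\le3f+4\Sigma'+O(T\epsilon).
$$

By (14) and (16),

$$
\tilde PPw_{k+2}\le Pw_{k+1}-\tfrac38Pe_{k+1}+2\delta nb_k+O(\epsilon).
$$

Evaluate this at $\omega_k$, take mesoscopic expectations and sum over $k$. The terms in $w$ telescope, and $Pw_1(\omega_0)\le nf$, so

$$
\tfrac38\Sigma'\le nf+2\delta n\Sigma+O(T\epsilon).
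$$

Since $\delta n\le1/56$, the bounds on $\Sigma$ and $\Sigma'$ imply $\Sigma\le28nf+O(T\epsilon)$. Finally, summing (15) gives

$$
|\tilde{\mathbb E}\mathcal N_T-f|\le2\delta\Sigma+O(T\epsilon)\le N^{-p}f+O\bigl(e^{-(\gamma+1/2)N}\bigr).
$$

This proves Theorem 4 for large $N$. ∎

### D.2 Proof of the Corollary

In both the network and the mesoscopic model, the total intensity lies between $N\lambda_-$ and $N\lambda_+$. Given any past, each of the events $\{n_t=0\}$ and $\{n_t\ge a_+N\}$ therefore has probability at least $e^{-\gamma_0N}$, for a constant $\gamma_0>0$. So $\tau$ is dominated by a sum of $m$ geometric variables of mean $e^{\gamma_0N}$. With $T=\lfloor e^{2\gamma_0N}\rfloor$ and $N$ large, both the probability of $\tau>T$ and the mean of $(\tau-T)^+$ are at most $e^{-N}$ under either law.

An observer with a bounded number of states can store the label, the number of switches up to $m$, and whether the $m$-th switch has just occurred. One marking gives $\mathcal N_t=\mathbf 1_{\{\tau\le t\}}$, and another gives $1+\mathcal N_T=\min(\tau,T+1)$. Apply Theorem 4 to both, with parameters $2\gamma_0$ and $p+1$, and use $\mathbb E\tau\ge1$. ∎
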